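# THE ATTAINABLE RATE OF ORDINAL OPTIMIZATION FOR TWO CLOSE POPULATIONS WITH BOUNDED OUTPUTS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Glynn and Juneja (2004) showed that, for non-Gaussian populations, the allocation maximizing the decay rate of the probability of false selection can differ from the Gaussian allocation, and that it can be estimated consistently. We determine how much of the resulting gain survives when the distributions are unknown. We treat two populations on $[0,1]$ with positive variances and a small gap $\Delta$ between their means. The Gaussian allocation computed from the true variances loses a fraction $4c\Delta^2+O(|\Delta|^3)$ of the optimal rate, where $c$ is explicit in the variances and skewnesses. We prove that every adaptive procedure loses at least $c\delta^2-O(\delta^3)$ somewhere within Wasserstein distance $\delta$ of a given tie. This bound is attained by the Gaussian rule itself, run sequentially with sample variances after a pilot that uses a small fixed share of the budget. For all sufficiently small gaps, that rule has *exactly* the same rate as the rule that tracks the estimated large deviations allocation, and no first-order efficient procedure has a larger rate. The results extend to $d$ populations when only two are in contention and each population is guaranteed a small fixed share of the budget.

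## 1 INTRODUCTION

Suppose that $n$ simulation runs are to be divided between two designs, after which the design believed to have the smaller mean is chosen. For Gaussian outputs the best split is proportional to the standard deviations $\sigma_1,\sigma_2$. This is the Neyman allocation, and it is the two-design case of the rule of Chen et al. (2000). Glynn and Juneja (2004) found the best static allocation for general light-tailed outputs. They observed in examples that the Gaussian rule becomes more misleading as the skewness grows, and they proved that their allocation is consistently estimated through empirical moment generating functions. Consistency, however, describes typical samples, and false selection occurs on atypical ones. It leaves open what rate the estimated allocation achieves, and whether another procedure could do better.

Several obstacles are now known. Glynn and Juneja (2015) showed the limits of estimated rate functions as a basis for guarantees. Wu and Zhou (2018) proved that sequential Gaussian rules with a pilot of fixed size converge subexponentially, and that a pilot proportional to $n$ restores exponential decay. Li and Wan (2026) characterized when convergence to the optimal allocation forces a zero rate, and showed that mixing with uniform sampling repairs this. No procedure attains the optimal static rate at every instance, either for two Bernoulli populations (Degenne 2023) or for three or more populations from an exponential family (Goldberger 2026).

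Matching bounds for two populations are known when a fixed split is the answer. This is so for Gaussian outputs with known variances (Kaufmann, Cappé and Garivier 2016), and for Bernoulli outputs within the class of consistent and stable procedures (Wang, Ariu and Proutiere 2024). For more general distributions and a small gap $\Delta$, two moments determine the leading term $\Delta^2/(2(\sigma_1+\sigma_2)^2)$ of the rate (Shin, Broadie and Zeevi 2018; Kato et al. 2022). The advantage of the large deviations allocation over the Gaussian one is of order $\Delta^4$, so this first-order theory cannot detect it.

In this paper we settle the question for outputs in $[0,1]$ with positive variances and a small gap. Let $\gamma_1,\gamma_2$ be the skewnesses, and put

$$c=\frac{\sigma_1\sigma_2\,(\gamma_1+\gamma_2)^2}{36\,(\sigma_1+\sigma_2)^4}.\tag{1}$$

Up to cubic terms, the fractions of the optimal static rate that are lost are as follows.

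| Procedure | Fraction lost |
|---|---|
| Gaussian allocation, true variances | $4c\Delta^2$ |
| Gaussian allocation, tracked with sample variances | $c\Delta^2$ |
| Large deviations allocation, tracked with empirical distributions | $c\Delta^2$ |
| Best adaptive procedure, worst case within distance $\delta$ of a tie | $c\delta^2$ |

The second and third rows agree exactly, and not only to this order. We identify their common rate $R$ and show that no first-order efficient procedure exceeds it at any instance. The lower bound in the last row places no restriction on the procedure. Thus, when $c>0$, three quarters of the gain over the Gaussian allocation comes from sample variances alone, and the last quarter cannot be secured.

The reason is short. For a constant $\kappa$ proportional to $\gamma_1+\gamma_2$, the optimal share of the first population differs from its Neyman share by about $\kappa\Delta/3$. On the event of false selection, the samples resemble a tilted pair of distributions with equal means. The Neyman share of that pair differs from the true one by about $\kappa\Delta/2$. Sample variances therefore make the correction automatically and overshoot it by $\kappa\Delta/6$. This is half the original error, and the loss is quadratic. To remove the overshoot a procedure would need the sign of $\Delta$, which tied samples do not reveal.

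Our lower bounds use the change-of-measure method of Kaufmann, Cappé and Garivier (2016). Weighting relative entropies by the allocation used at the misleading instance appears in Komiyama, Tsuchiya and Honda (2022) and Li and Wan (2026). The idea that good performance fixes the allocation near ties is due, for Bernoulli populations, to Wang, Ariu and Proutiere (2024). Theirs is the closest earlier work, and Theorem 2 is a nonparametric analogue of their bound. The general outlook follows the theory of second-order efficiency in estimation (Efron 1975; Fu 1982). We add two arguments. The first is a two-phase change of measure, which forces a single allocation to serve both sides of a tie. The second shows that sample paths which leave a tracking rule behind its target do not lower its rate.

Section 2 defines $R$ and compares it with the static rates. Section 3 proves the lower bounds on the probability of false selection. Section 4 shows that $R$ is attained. Section 5 treats additional populations that are not in contention. We do not treat unbounded outputs or three nearly tied contenders, and we do not compute how small the gap must be.

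## 2 RATE FUNCTIONS NEAR A TIE

### 2.1 Notation

Let $\mathcal P$ be the set of distributions on $[0,1]$. It is compact under the 1-Wasserstein distance $W$. For $\rho\in\mathcal P$, write $\mu(\rho)$, $\sigma(\rho)$ and $\gamma(\rho)$ for the mean, standard deviation and skewness, and let $\rho^t(dx)\propto e^{tx}\rho(dx)$. Let $K$ denote relative entropy. Pinsker's inequality and the stochastic ordering of tilts give

$$K(\rho|\rho')\ge 2W(\rho,\rho')^2,\qquad W(\rho^t,\rho)=|\mu(\rho^t)-\mu(\rho)|.\tag{2}$$

An *instance* is a pair $\nu=(\nu_1,\nu_2)\in\mathcal P^2$. The distance $W$ between instances is the sum of the two coordinate distances. Put

$$\Delta=\mu(\nu_2)-\mu(\nu_1),\qquad S=\sigma_1+\sigma_2,\qquad s=\frac{\sigma_1}{S},\qquad \kappa=\frac{\sigma_1\sigma_2(\gamma_1+\gamma_2)}{S^3},$$

where $\sigma_i=\sigma(\nu_i)$ and $\gamma_i=\gamma(\nu_i)$. Then $c=S^2\kappa^2/(36\sigma_1\sigma_2)$. These quantities are evaluated at $\nu$ unless we indicate otherwise.

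A *tie* is an instance with $\Delta=0$. It is *regular* if both variances are positive. Fix $\alpha\in(0,1/2)$, which will be the pilot share of each population. A regular tie $\lambda$ is *interior* if $\alpha<s(\lambda)<1-\alpha$. Every regular tie is interior for small enough $\alpha$.

Several results are stated in a neighborhood of an interior tie, with $O$-terms uniform in that neighborhood. By compactness, they then hold uniformly for all instances with $\sigma_1,\sigma_2\ge\sigma_0>\alpha$ and $0<|\Delta|\le\Delta_0$, for some $\Delta_0>0$. Indeed, ties with $\sigma_1,\sigma_2\ge\sigma_0$ are interior, because $S\le1$.

For $p\in[0,1]$ and $q=1-p$, write

$$K_p(\lambda|\nu)=pK(\lambda_1|\nu_1)+qK(\lambda_2|\nu_2).$$

For $0<p<1$, let $T_{p,\theta}\nu=(\nu_1^{\theta/p},\nu_2^{-\theta/q})$.

Let $\Lambda_i$ be the log moment generating function of $\nu_i$ and $I_i$ its Legendre transform. The rate obtained by Glynn and Juneja (2004) for the static allocation $(p,q)$, and its optimal value, are

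$$g(p,\nu)=\inf_x\,[pI_1(x)+qI_2(x)],\qquad G^*(\nu)=\sup_{0<p<1}g(p,\nu).$$

A *procedure* specifies, for each budget $n$, a sequential sampling rule and a selection rule. Both may be randomized. If $\nu$ is not a tie, $FS$ is the event that the population with the smaller mean is not selected. We set

$$e(\nu)=\liminf_n-\tfrac1n\log P_\nu(FS),\qquad \bar e(\nu)=\limsup_n-\tfrac1n\log P_\nu(FS).$$

Near a regular tie, the *loss* of the procedure is $\ell(\nu)=1-e(\nu)/G^*(\nu)$. The procedure is *first-order efficient* at a regular tie $\lambda$ if $\limsup_{\nu\to\lambda}\ell(\nu)\le0$, the limit being taken over non-ties. Finally, define

$$R(\nu)=\inf\{K_{s(\lambda)}(\lambda|\nu):\ \lambda\text{ an interior tie}\}.\tag{3}$$

### 2.2 Static Allocations

Let $v(p)=\sigma_1^2/p+\sigma_2^2/q$. Its minimum is $v(s)=S^2$.

**Lemma 1** *Let $\nu^0$ be a regular tie. The following hold for non-ties $\nu$ near $\nu^0$ and $p$ near $s(\nu^0)$.*

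*(i) There is a unique $\theta$ for which $\lambda=T_{p,\theta}\nu$ is a tie. It satisfies $\theta=\Delta/v(p)+O(\Delta^2)$, and*

$$g(p,\nu)=K_p(\lambda|\nu),\qquad \partial_pg(p,\nu)=K(\lambda_1|\nu_1)-K(\lambda_2|\nu_2),\tag{4}$$

$$s(\lambda)=s+\kappa\Delta/2+O(\Delta^2+|\Delta||p-s|).\tag{5}$$

*(ii) The function $g(\cdot,\nu)$ has a unique maximizer $p^*(\nu)$. Setting $p^*=s$ on ties makes $p^*$ Lipschitz near $\nu^0$. Moreover,*

$$p^*=s+\kappa\Delta/3+O(\Delta^2),\qquad G^*=\Delta^2/(2S^2)+O(|\Delta|^3).\tag{6}$$

*(iii) We have $\partial_pg(p,\nu)=O(\Delta^2|p-p^*|)$ and*

$$1-\frac{g(p,\nu)}{G^*(\nu)}=\frac{S^2}{\sigma_1\sigma_2}(p-p^*)^2\,\big(1+O(|\Delta|+|p-s|)\big).\tag{7}$$

**Proof** By Kantorovich duality, $(\mathcal P,W)$ embeds isometrically in the hyperplane $\{\rho:\rho(1)=1\}$ of the dual of the Banach space of Lipschitz functions on $[0,1]$. The map $(t,\rho)\mapsto\rho(e^{t\,\cdot})$ is smooth there. We may therefore apply the implicit function theorem with $\nu$ as a parameter. Derivatives of smooth functions are locally bounded, which makes the $O$-terms below uniform.

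Let $H(\theta,p,\nu)=-p\Lambda_1(\theta/p)-q\Lambda_2(-\theta/q)$. Then $\partial_\theta H=\Delta(T_{p,\theta}\nu)$, which is strictly decreasing in $\theta$. Put $w(p)=\gamma_1\sigma_1^3/p^2-\gamma_2\sigma_2^3/q^2$. Taylor's theorem gives $H(\Delta y,p,\nu)=\Delta^2F(y,p,\nu)$, where

$$F=y-\tfrac12vy^2-\tfrac16\Delta wy^3+\Delta^2\cdot(\text{a smooth function}).$$

The equation $\partial_yF=0$ has a smooth solution $y=1/v+\Delta\cdot(\text{a smooth function})$. Thus $\theta=\Delta y$ makes $\lambda$ a tie, and the corresponding value of $F$ is

$$f(p,\nu)=\frac1{2v(p)}-\frac{\Delta\,w(p)}{6v(p)^3}+\Delta^2\cdot(\text{a smooth function}).\tag{8}$$

For every $x$ we have $pI_1(x)+qI_2(x)\ge H(\theta,p,\nu)$, with equality at the common mean of $\lambda$. At that mean $I_i=K(\lambda_i|\nu_i)$. Hence $g=H=\Delta^2f=K_p(\lambda|\nu)$. Since $\partial_\theta H=0$, we have $\partial_pg=\partial_pH$, and direct differentiation completes (4).

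Next, $\log\sigma(\nu_i^t)=\log\sigma_i+\gamma_i\sigma_it/2+O(t^2)$. Both $\sigma_1\theta/p$ and $\sigma_2\theta/q$ equal $\Delta/S$, up to the error in (5). Up to the same error, tilting therefore adds $(\gamma_1+\gamma_2)\Delta/(2S)$ to $\log(\sigma_1/\sigma_2)$. Multiplying by $s(1-s)=\sigma_1\sigma_2/S^2$ gives (5).

Finally, $v'(s)=0$, $v''(s)=2S^4/(\sigma_1\sigma_2)$ and $w'(s)=-2S^3(\gamma_1+\gamma_2)$. So (8) yields

$$\partial_pf(s,\nu)=\frac{(\gamma_1+\gamma_2)\Delta}{3S^3}+O(\Delta^2),\qquad \partial_p^2f(p,\nu)=-\frac1{\sigma_1\sigma_2}+O(|\Delta|+|p-s|).$$

The equation $\partial_pf=0$ thus has a smooth solution $p^*(\nu)$, which equals $s$ on ties and satisfies (6). When $\Delta\ne0$ it is a strict local maximizer of the concave function $g(\cdot,\nu)$, hence the unique maximizer. The expansion of $G^*$ follows from (8), and (iii) follows by expanding $f$ about $p^*$. $\square$

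### 2.3 Determining $R(\nu)$

**Theorem 1** *For non-ties $\nu$ in a neighborhood of any interior tie, $R(\nu)\le G^*(\nu)$ and*

$$1-\frac{g(s(\nu),\nu)}{G^*(\nu)}=4c\Delta^2+O(|\Delta|^3),\qquad 1-\frac{R(\nu)}{G^*(\nu)}=c\Delta^2+O(|\Delta|^3).$$

**Proof** The first expansion follows from (6) and (7).

For the second, let $\lambda^*=T_{p^*,\theta}\nu$ be the tie given by Lemma 1, and let $x^*$ be its mean. By (4), $K(\lambda_1^*|\nu_1)=K(\lambda_2^*|\nu_2)=G^*$. Since $\lambda^*$ is interior, $R\le G^*$.

We may therefore restrict (3) to ties with $K_{s(\lambda)}(\lambda|\nu)\le G^*$. Both weights exceed $\alpha$, so by (2) these ties lie within $O(|\Delta|)$ of $\nu$. In particular, $s$ is Lipschitz on a ball containing them.

Let such a tie have mean $x^*+y$. The log-density of $\lambda_i^*$ with respect to $\nu_i$ is affine, so

$$K(\lambda_1|\nu_1)=K(\lambda_1|\lambda_1^*)+G^*+\frac{\theta y}{p^*},\qquad K(\lambda_2|\nu_2)=K(\lambda_2|\lambda_2^*)+G^*-\frac{\theta y}{1-p^*}.$$

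Consequently,

$$K_{s(\lambda)}(\lambda|\nu)-G^*=K_{s(\lambda)}(\lambda|\lambda^*)+\Theta\,(s(\lambda)-p^*)\,y,\tag{9}$$

where $\Theta=\theta/(p^*(1-p^*))$. Put $\zeta=s(\lambda^*)-p^*$. Lemma 1 gives

$$\Theta=\frac{\Delta}{\sigma_1\sigma_2}+O(\Delta^2),\qquad \zeta=\frac{\kappa\Delta}{6}+O(\Delta^2).$$

Let $\omega=W(\lambda,\lambda^*)$, so that $|y|\le\omega$. Since (9) is nonpositive, (2) implies $\alpha\omega^2\le|\Theta|\,(|\zeta|+O(\omega))\,\omega$. Hence $\omega=O(\Delta^2)$, and $s(\lambda)-p^*=\zeta+O(\Delta^2)$.

The entropy $K(\lambda_i|\lambda_i^*)$ is at least the rate function of $\lambda_i^*$ at $x^*+y$, which is $y^2/(2\sigma(\lambda_i^*)^2)+O(|y|^3)$. Also $s/\sigma_1^2+(1-s)/\sigma_2^2=1/(\sigma_1\sigma_2)$. So the right side of (9) is at least

$$\frac{y^2}{2\sigma_1\sigma_2}+\Theta\zeta y+O(|\Delta|^5).$$

For any $y=O(\Delta^2)$, this value is attained, up to $O(|\Delta|^5)$, by tilting each $\lambda_i^*$ to mean $x^*+y$. The quadratic is minimized at $y=-\sigma_1\sigma_2\Theta\zeta=O(\Delta^2)$. Therefore

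$$G^*-R=\tfrac12\sigma_1\sigma_2\Theta^2\zeta^2+O(|\Delta|^5)=\frac{\kappa^2\Delta^4}{72\sigma_1\sigma_2}+O(|\Delta|^5).$$

Dividing by $G^*$ and using (6) completes the proof. $\square$

**Example 1** Let $\nu_1^0$ be Bernoulli with parameter $1/10$, and let $\nu_2^0$ be uniform on $\{0,1/5\}$. Then $s=3/4$, $\kappa=5/4$ and $c=25/108$, and the tie is interior when $\alpha<1/4$. Near it, equal allocation loses about one fifth of the optimal rate. So, unlike in the Bernoulli case below, equal allocation does not attain $R$.

**Example 2** If both populations are Bernoulli, a tie at finite relative entropy consists of two identical distributions. Hence $R(\nu)=g(1/2,\nu)$, which is the rate in Wang, Ariu and Proutiere (2024).

Take two populations with the parameters $0.92$ and $0.99$ used by Glynn and Juneja (2004). Then $s\approx0.732$ and $p^*\approx0.581$, and

$$G^*\approx0.01798,\qquad R\approx0.01751,\qquad g(s,\nu)\approx0.01606.$$

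The Gaussian allocation loses about 11% here, and the ratio of the two losses is about $0.245$, close to its limit $1/4$. That the large deviations allocation for binary outputs tends to be nearer to equality than the Neyman allocation was noted by Azriel, Mandel and Rinott (2012).

## 3 LOWER BOUNDS ON THE PROBABILITY OF FALSE SELECTION

The first bound holds at every instance and assumes first-order efficiency. The second is a worst-case bound and assumes nothing about the procedure.

**Theorem 2** *If a procedure is first-order efficient at a regular tie $\lambda$, then $\bar e(\nu)\le K_{s(\lambda)}(\lambda|\nu)$ for every non-tie $\nu$. In particular, if it is first-order efficient at every interior tie, then $\bar e(\nu)\le R(\nu)$ for every non-tie $\nu$.*

**Theorem 3** *For every regular tie $\nu^0$ there are constants $C,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and every procedure,*

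$$\sup\{\ell(\nu):\ W(\nu,\nu^0)\le\delta,\ \Delta(\nu)\neq0\}\ \ge\ c(\nu^0)\,\delta^2-C\delta^3.$$

The procedure in Theorem 3 may depend on $\nu^0$ and $\delta$. Its proof uses only exponential tilts of $\nu_1^0$ and $\nu_2^0$, so the bound persists if the populations are known to be such tilts. At a Bernoulli tie with parameter $x$, for example, the constant is $(1-2x)^2/(144x^2(1-x)^2)$.

Both theorems rest on the following lemma. Its point is that the same $p$ works for both signs of $\Delta(\nu)$.

**Lemma 2** *Let $\lambda$ be a regular tie, let $0<\epsilon<1$, and suppose that $\limsup_{\nu\to\lambda}\ell(\nu)<\epsilon$. Every sequence of budgets tending to infinity has a subsequence, and an associated $p\in[0,1]$ with $|p-s(\lambda)|\le2\sqrt\epsilon$, such that along the subsequence*

$$\limsup-\tfrac1n\log P_\nu(FS)\le K_p(\lambda|\nu)+\epsilon\,|K(\lambda_1|\nu_1)-K(\lambda_2|\nu_2)|\tag{10}$$

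*for every non-tie $\nu$ for which both entropies are finite.*

**Proof** In this proof $\sigma_i$, $S$ and $s$ are evaluated at $\lambda$. For $z\in[-1,1]$, let

$$\eta(t,z)=\big(\lambda_1^{-t(1+z)/\sigma_1},\ \lambda_2^{\,t(1-z)/\sigma_2}\big).$$

As $t\to0$, its gap is $tS(1+z(2s-1))+o(t)$. Hence, by (6) and with errors $o(t^2)$,

$$K(\lambda_1|\eta_1)=\frac{t^2(1+z)^2}{2},\quad K(\lambda_2|\eta_2)=\frac{t^2(1-z)^2}{2},\quad G^*(\eta)=\frac{t^2(1+z(2s-1))^2}{2}.\tag{11}$$

Let $k=\lfloor(1-\epsilon)n\rfloor$. Let $p_n$ be the expected fraction of the first $k$ samples that the procedure takes from population 1 when the instance is $\lambda$. Pass to a subsequence along which $p_n\to p$.

Suppose that $\Delta(\nu)>0$, so that selecting 2 is false under $\nu$. Take $\eta=\eta(t,0)$ with $t<0$, so that selecting 2 is correct under $\eta$. By (11) and the hypothesis, for all small $|t|$ there is an $r$ with

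$$(1-\epsilon)\max_iK(\lambda_i|\eta_i)<r<e(\eta).$$

Let $Q$ be the law of the experiment in which the first $k$ samples are drawn from $\lambda$ and the rest from $\eta$. Under $Q$, $\log(dQ/dP_\eta)$ is a sum of $k$ bounded terms, each with conditional mean at most $\max_iK(\lambda_i|\eta_i)$. By Azuma's inequality, it exceeds $nr$ with probability tending to zero. Thus

$$Q(\text{select }1)\le e^{nr}P_\eta(FS)+o(1)\to0.$$

The data processing inequality and the chain rule give

$$Q(\text{select }2)\log\frac1{P_\nu(FS)}-\log2\ \le\ K(Q|P_\nu)\ \le\ kK_{p_n}(\lambda|\nu)+(n-k)\max_iK(\eta_i|\nu_i).$$

Divide by $n$, let $n\to\infty$, and then let $t\to0$. Since $d\eta_i/d\lambda_i\to1$ uniformly, dominated convergence gives $K(\eta_i|\nu_i)\to K(\lambda_i|\nu_i)$. The resulting bound is $(1-\epsilon)K_p(\lambda|\nu)+\epsilon\max_iK(\lambda_i|\nu_i)$, which implies (10).

If $\Delta(\nu)<0$, use $t>0$ and exchange the two selections. The law of the first $k$ steps is unchanged, so $p$ is the same.

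It remains to locate $p$. Apply (10) to $\nu=\eta(t,z)$, divide by $t^2/2$ and let $t\to0$. This gives

$$(1-\epsilon)(1+z(2s-1))^2\le1+z^2+2z(2p-1)+4\epsilon|z|.$$

The left side is at least $1+2z(2s-1)-4\epsilon$. Hence $4z(s-p)\le z^2+8\epsilon$. Taking $z=s-p$ yields $3(s-p)^2\le8\epsilon$. $\square$

**Proof of Theorem 2** We may assume that both entropies are finite. Apply Lemma 2 to a sequence of budgets along which $\bar e(\nu)$ is attained. For every $\epsilon\in(0,1)$,

$$\bar e(\nu)\le K_{s(\lambda)}(\lambda|\nu)+(2\sqrt\epsilon+\epsilon)\,|K(\lambda_1|\nu_1)-K(\lambda_2|\nu_2)|.$$

Now let $\epsilon\to0$. $\square$

**Proof of Theorem 3** Here $\sigma_i,S,s,\kappa$ and $c$ are evaluated at $\nu^0$, and all implied constants depend only on $\nu^0$. We may assume that the supremum is at most $c\delta^2$. Lemma 2 then applies with $\lambda=\nu^0$ and $\epsilon=(c+1)\delta^2$, and it provides $p=s+O(\delta)$.

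Choose $\theta_\pm$ so that $\nu^\pm=T_{p,-\theta_\pm}\nu^0$ has gap $\pm\delta$. This is possible for small $\delta$, because the derivative of the gap in $\theta$ is bounded away from zero near $\theta=0$. The two means move in opposite directions, so $W(\nu^\pm,\nu^0)=\delta$ by (2).

Since $T_{p,\theta_\pm}\nu^\pm=\nu^0$, the tie that Lemma 1 associates with $(p,\nu^\pm)$ is $\nu^0$. Subtracting (5) from (6) gives

$$p^*(\nu^\pm)=s\mp\kappa\delta/6+O(\delta^2).$$

By (10), (4) and Lemma 1(iii),

$$e(\nu^\pm)\le g(p,\nu^\pm)+\epsilon\,|\partial_pg(p,\nu^\pm)|=g(p,\nu^\pm)+O(\delta^5).$$

It follows from (7) that

$$\ell(\nu^\pm)\ge\frac{S^2}{\sigma_1\sigma_2}\Big(p-s\pm\frac{\kappa\delta}6\Big)^2-O(\delta^3).$$

For one of the two signs the square is at least $\kappa^2\delta^2/36$. $\square$

## 4 EXACT RATE UNDER ESTIMATED ALLOCATIONS

A *target* is a measurable map $\phi:\mathcal P^2\to[\alpha,1-\alpha]$. After $t$ samples, let $N_i(t)$ be the number taken from population $i$, and let $\hat\nu(t)$ be the pair of empirical distributions. The *tracking procedure* for $\phi$ is as follows.

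1. Take $\lceil\alpha n\rceil$ samples from each population.
2. While $t<n$, sample population 1 if
$$n\phi(\hat\nu(t))-N_1(t)\ \ge\ n\big(1-\phi(\hat\nu(t))\big)-N_2(t),$$
and otherwise sample population 2.
3. Select a population with the smaller sample mean.

**Assumption 1** *At every interior tie, $\phi$ equals $s$ and is Lipschitz in a neighborhood.*

The *Gaussian target* is $s$, truncated to $[\alpha,1-\alpha]$. The *large deviations target* is $p^*$, extended by $s$ on ties and truncated in the same way. Where these formulas are undefined, any measurable choice may be used. Note that $p^*(\hat\nu(t))$ is the estimator of Glynn and Juneja (2004, Section 5). Both targets satisfy Assumption 1, the second by Lemma 1(ii).

**Theorem 4** *Under Assumption 1, every interior tie has a neighborhood in which the tracking procedure satisfies, for all non-ties $\nu$,*

$$\lim_{n\to\infty}-\tfrac1n\log P_\nu(FS)=R(\nu).$$

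*In particular, the procedure is first-order efficient at every interior tie.*

**Corollary 1** *Let $\nu^0$ be an interior tie.*

*(i) Near $\nu^0$, tracking the Gaussian target and tracking the large deviations target give the same rate. No procedure that is first-order efficient at every interior tie has a larger rate at any instance there.*

*(ii) If $c(\nu^0)>0$, then $R(\nu)-g(s,\nu)=\big(\tfrac34+O(|\Delta|)\big)\big(G^*(\nu)-g(s,\nu)\big)>0$ for non-ties near $\nu^0$. Thus sample variances give a strictly better rate than the true variances.*

*(iii) The infimum over all procedures of the supremum in Theorem 3 is $c(\nu^0)\delta^2+O(\delta^3)$. Both tracking procedures attain it to this order.*

Parts (i) and (ii) are immediate from Theorems 1, 2 and 4. Part (iii) follows from Theorems 1, 3 and 4, since $|\Delta(\nu)|\le\delta$ and $c(\nu)=c(\nu^0)+O(\delta)$ on the ball.

### 4.1 Proof of the Exact Rate

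The difficulty is that the target moves with the data, so the final allocation need not equal the final target. We control the lag through the last unbroken run of samples from one population.

Consider outcomes in which the last sample comes from population 1. The other case is symmetric, since we make no assumption on the sign of $\Delta(\nu)$. Let $\tau\ge2\lceil\alpha n\rceil$ be the earliest time after which only population 1 is sampled. Set

$$a=N_1(\tau)/n,\qquad b=N_2(\tau)/n,\qquad u=1-\tau/n,\qquad \lambda=\hat\nu(\tau),$$

and let $\xi$ be the empirical distribution of the last $n-\tau$ samples. Then $Z_n=(a,b,u,\lambda,\xi)$ lies in the compact set defined by $a,b\ge\alpha$, $u\ge0$ and $a+b+u=1$. On this set, with the convention $0\cdot\infty=0$, define

$$J(Z)=aK(\lambda_1|\nu_1)+bK(\lambda_2|\nu_2)+uK(\xi|\nu_1).$$

Let $E_n$ be the event that $FS$ occurs and the last sample comes from population 1. Let $A_n$ be the set of values that $Z_n$ can take on $E_n$. Let $A$ be the compact set of all limits of points of $A_n$ along subsequences $n\to\infty$.

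**Lemma 3** $\ \liminf_n-\frac1n\log P_\nu(E_n)\ge\inf_AJ$.

**Proof** Take continuous functions $f_1,f_2,f_3$ with $\nu_1(e^{f_1})=\nu_2(e^{f_2})=\nu_1(e^{f_3})=1$, and put

$$\Phi(Z)=a\lambda_1(f_1)+b\lambda_2(f_2)+u\,\xi(f_3).$$

Each $\Phi$ is continuous, and $J=\sup\Phi$ by the Donsker–Varadhan formula (see Dembo and Zeitouni 1998).

Generate the samples of each population as an i.i.d. stream. For each of the at most $n^2$ values of $(a,b)$, the three empirical distributions come from fixed, disjoint blocks of the streams. The corresponding product of factors $e^{f_j(X)}$ has mean one. Hence $E_\nu[e^{n\Phi(Z_n)};E_n]\le n^2$.

Let $r<\inf_AJ$. Finitely many open sets $\{\Phi>r\}$ cover $A$. By compactness they also cover $A_n$ for all large $n$. Markov's inequality then gives $P_\nu(E_n)=O(n^2e^{-nr})$. $\square$

**Lemma 4** *Under Assumption 1, for non-ties $\nu$ sufficiently near an interior tie $\nu^0$, we have $J\ge R(\nu)$ on $A$.*

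**Proof** Choose an open ball $B$ about $\nu^0$ on which $\phi$ is $L$-Lipschitz with $L>0$, on which $\alpha<\phi<1-\alpha$, and in which all ties are interior. Suppose that some $Z\in A$ has $J(Z)<R(\nu)$. The final share of population 1 and the final empirical pair are

$$p=a+u,\qquad \lambda'=\big((a\lambda_1+u\xi)/p,\ \lambda_2\big).$$

Put $M=G^*(\nu)/\alpha$. Since $R\le G^*$ and relative entropy is convex, all of $K(\lambda_i|\nu_i)$ and $K(\lambda_i'|\nu_i)$ are at most $M$. As $\nu\to\nu^0$ we have $M\to0$. By (2), we may therefore choose the neighborhood so that

$$\nu,\lambda,\lambda'\in B,\qquad M\le\alpha^3/L^2,\qquad W(\lambda',\nu)\le\alpha/L.\tag{12}$$

*Step 1: the lag.* After the pilot, one sample moves $\hat\nu$ by $O(1/n)$. Since $\phi$ is continuous on $B$, we can pass to the limit in the sampling rule.

The last sample came from population 1, so $\phi(\lambda')\ge p$. In particular $b\ge1-\phi(\lambda')>\alpha$. Hence, along the approximating sequence, sample number $\tau$ was eventually assigned to population 2 by the rule, and not by the pilot. This gives $\phi(\lambda)-a\le1-\phi(\lambda)-b$, that is, $\phi(\lambda)\le p-u/2$.

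Let $D=W(\lambda_1,\xi)$. Since $W(\lambda,\lambda')=uD/p$, we obtain

$$0\le\phi(\lambda')-p\le\frac{LuD}{p}-\frac u2.\tag{13}$$

*Step 2: a lag does not lower the cost.* We claim that

$$J(Z)\ge K_{\phi(\lambda')}(\lambda'|\nu).\tag{14}$$

If $u=0$, then (13) gives equality. If $u>0$, then (13) gives $D\ge\alpha/(2L)$ and $\phi(\lambda')-p\le LuD/\alpha$. Because $\lambda_1'$ is the mixture of $\lambda_1$ and $\xi$,

$$J(Z)-K_p(\lambda'|\nu)=aK(\lambda_1|\lambda_1')+uK(\xi|\lambda_1').$$

By (2), the right side is at least

$$2a\Big(\frac{uD}p\Big)^2+2u\Big(\frac{aD}p\Big)^2=\frac{2auD^2}{p}\ge\frac{\alpha^2uD}{L}.$$

On the other hand, $K_{\phi(\lambda')}(\lambda'|\nu)-K_p(\lambda'|\nu)\le MLuD/\alpha$. The bound on $M$ in (12) now proves (14).

*Step 3: reduction to a tie.* False selection implies $\Delta(\lambda')\Delta(\nu)\le0$. So $\lambda''=(1-t)\lambda'+t\nu$ is a tie for some $t\in[0,1)$, and it lies in $B$.

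By convexity, $K(\lambda_i''|\nu_i)\le(1-t)K(\lambda_i'|\nu_i)$. By (12), $|\phi(\lambda'')-\phi(\lambda')|\le\alpha t$, so each of the two weights grows by a factor of at most $1+t$. Since $\phi(\lambda'')=s(\lambda'')$,

$$R(\nu)\le K_{\phi(\lambda'')}(\lambda''|\nu)\le(1-t^2)\,K_{\phi(\lambda')}(\lambda'|\nu)\le J(Z).$$

This contradicts $J(Z)<R(\nu)$. $\square$

**Proof of Theorem 4** Lemmas 3 and 4, with their counterparts for population 2, give $e(\nu)\ge R(\nu)$ near every interior tie. By Theorem 1, the procedure is then first-order efficient at every interior tie. Theorem 2 gives $\bar e(\nu)\le R(\nu)$. $\square$

## 5 MORE THAN TWO POPULATIONS

The consistency argument of Glynn and Juneja (2004) gives every population a positive share of the budget. Under such a requirement, our results extend to $d\ge3$ populations of which only two are in contention.

Fix $\alpha_0\in(0,1/d)$, and put $\beta=1-(d-2)\alpha_0$ and $\alpha=\alpha_0/\beta$. We consider only procedures that take at least $\alpha_0n$ samples from every population. If $i$ is the best population, the static rate of an allocation vector $p$ is

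$$h(p,\nu)=\min_{j\ne i}\inf_x\,[p_iI_i(x)+p_jI_j(x)].$$

Loss and first-order efficiency are now measured against the maximum of $h$ subject to $p_j\ge\alpha_0$ for all $j$.

The large deviations target is the constrained maximizer of $h$. The Gaussian target is the constrained maximizer with each $I_j$ replaced by the Gaussian rate function having the same mean and variance. Both are extended by continuity where possible when the two smallest means coincide, and are given any measurable feasible value where they remain undefined. The tracking procedure takes $\lceil\alpha_0n\rceil$ samples from each population. It then repeatedly samples the population with the largest deficit $n\phi_j(\hat\nu(t))-N_j(t)$, preferring the lower index in a draw, and finally selects the smallest sample mean.

**Proposition 1** *Let $\nu^0\in\mathcal P^d$. Suppose that $(\nu_1^0,\nu_2^0)$ is an interior tie and that the other means are strictly larger. Then the following hold.*

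*(i) Both tracking procedures have rate exactly $\beta R(\nu_1,\nu_2)$ at all instances near $\nu^0$ with a unique best population.*

*(ii) A procedure that is first-order efficient at all ties of populations 1 and 2 near $\nu^0$ has $\bar e(\nu)\le\beta R(\nu_1,\nu_2)$ at all such instances sufficiently near $\nu^0$.*

*(iii) The minimax loss within distance $\delta$ of $\nu^0$ is $c(\nu_1^0,\nu_2^0)\delta^2+O(\delta^3)$.*

**Proof** Both the true and the Gaussian rate functions are at least $2(x-\mu(\nu_j))^2$. Near $\nu^0$, the terms of $h$ with $j\ge3$ are therefore bounded away from zero, while the term comparing populations 1 and 2 tends to zero uniformly in $p$. Hence the constrained optimum is $\beta G^*(\nu_1,\nu_2)$. The two targets are $(\beta\phi,\beta(1-\phi),\alpha_0,\dots,\alpha_0)$, with $\phi=p^*$ and $\phi=s$ respectively.

Fix a small $r>0$. By Sanov's theorem, (2) and a union bound, the probability that some empirical distribution is at distance at least $r$ from its true value at some time after the pilot is at most $\exp(-2\alpha_0r^2n+o(n))$. This is negligible for $\nu$ near $\nu^0$, because $R\to0$.

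Outside this event, a population $j\ge3$ has nonpositive deficit, while the deficits sum to $n-t>0$. It is thus neither sampled again nor selected. The procedure then coincides with two-population tracking with budget $\beta n$, up to $O(1)$ rounding terms that vanish in the limits taken in Section 4.1. Hence $e(\nu)\ge\beta R(\nu_1,\nu_2)$.

For the converse statements, fix $\nu_3,\dots,\nu_d$. Any permitted procedure takes at most $\beta n$ samples from populations 1 and 2. It therefore defines a randomized two-population procedure as follows. Given a budget $m$, choose $n$ with $\lceil\beta n\rceil=m$, simulate the other populations, ignore any unused samples, and replace a selection $j\ge3$ by 1. This does not increase the probability of false selection. The values of $n$ can be chosen to include a subsequence along which $\bar e(\nu)$ is attained.

The proof of Theorem 1 shows that only ties near $(\nu_1,\nu_2)$ matter in (3). So Theorem 2, applied to the reduced procedure, gives (ii). By Theorem 1 and the bound $e\ge\beta R$, the tracking procedures satisfy the hypothesis of (ii), which completes (i). Finally, Theorem 3, applied with $\nu_j=\nu_j^0$ for $j\ge3$, gives the lower bound in (iii). The upper bound follows from (i) and Theorem 1. $\square$
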